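# A short proof of the spike structure of minimal measure controls for the heat equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casas and Zuazua showed that the measure of least norm that acts during $[T_0,T_1]\subset(0,T)$ and steers the heat equation into a given $L^2$-ball at time $T$ is unique, is concentrated at $T_1$, and has a spatial support of Lebesgue measure zero. We give a short proof for controls that may act anywhere in a bounded Lipschitz domain. It needs no multiplier rule, strong maximum principle or analyticity in space. If the controls are confined to the closure of an open subset $\omega$, existence and the null spatial support persist, but concentration at $T_1$ fails for some data unless $\omega$ is dense. For non-dense $\omega$ with finitely many components, we obtain uniqueness only in dimension one or when some solution is concentrated at $T_1$.

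*Keywords:* Heat equation; Approximate controllability; Spike controls; Borel measures; Level sets

## 1. Introduction

This paper is concerned with the sparsity of the controls of least total variation for the equation

$$
\begin{cases}
y'-\Delta y=u & \text{in } \Omega\times(0,T),\\
y=0 & \text{on } \Gamma\times(0,T),\\
y(0)=0 & \text{in } \Omega,
\end{cases}\tag{1}
$$

where $\Omega\subset\mathbb R^n$ is a bounded connected open set with Lipschitz boundary $\Gamma$. We fix times $0<T_0<T_1<T$, a target $y_d\in L^2(\Omega)$, a tolerance $\varepsilon>0$ and a non-empty open set $\omega\subset\Omega$. With $Q_0=(\Omega\cap\bar\omega)\times[T_0,T_1]$, the problem is

$$
(\mathrm P)\qquad \min\big\{\|u\|_{M(Q_0)}:\ u\in M(Q_0),\ \|y_u(T)-y_d\|_{L^2(\Omega)}\le\varepsilon\big\}.
$$

A control satisfying the constraint is called *admissible*. We assume that $\|y_d\|_{L^2(\Omega)}>\varepsilon$, since otherwise zero is the only solution. A nonzero initial state can be absorbed into $y_d$.

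This problem is due to Casas and Zuazua [1]. Their main result is stated in the introduction of [1] for controls restricted only in time, which is the case $\omega=\Omega$. It says that the optimal control is unique and has the form $\bar u_\Omega\otimes\delta_{T_1}$, where the support of $\bar u_\Omega$ has Lebesgue measure zero. The related problem in which the measure is an initial datum was studied in [2–4].

The established approach, presented concisely in [4, Section 2], first proves existence and then derives an optimality system, which places the support among the extrema of an adjoint state. That set is null because solutions of the heat equation are analytic in space and nonzero analytic functions have null zero sets.

We keep from these works the use of the adjoint state to locate the support, and the use of backward uniqueness to identify the control. The proof is simplified at three points.

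- One projection in $L^2(\Omega)$ gives existence, uniqueness of the final state and the location of the support together. The passage from least norm to least distance on which this rests appears, for other control norms, in Wang and Xu [5].
- Concentration at $T_1$ follows from the fact that a Gaussian has mass less than one on a bounded set.
- The support is shown to be null by integrating the adjoint state over a level set. The integral is a Dirichlet series in time, and it must be both constant and zero at infinity. This replaces analyticity in space and is the main simplification. The elementary fact about level sets that starts the argument is classical, and is also the basis of [6].

The set $\omega$ is introduced in [1] after the main statement, and existence, uniqueness and spike structure are then announced for (P). This extension needs a correction: we show that concentration at $T_1$ holds for all data if and only if $\omega$ is dense in $\Omega$. For every $\omega$ we prove existence and the null spatial support, and we prove the whole conclusion whenever some solution is concentrated at $T_1$. We also prove uniqueness when $n=1$ and $\omega$ has finitely many components, as assumed in [1]. We do not decide uniqueness when $n\ge2$ and no solution is concentrated at $T_1$. The dual and elliptic problems of [1] are not considered.

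We write $(\cdot,\cdot)$ for the scalar product of $L^2(\Omega)$ and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. The space $M(D)=C_0(D)^*$ consists of the finite real Borel measures on $D$, with the total variation norm $\|u\|=|u|(D)$.

Section 2 contains the complete proof of the main theorem. Section 3, which that proof does not use, deals with a general $\omega$.

## 2. Analysis of the control problem (P)

We begin with the facts about the heat equation that will be needed. Let $\{e_k\}$ be an orthonormal basis of Dirichlet eigenfunctions of $-\Delta$, with eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$, and let

$$
S(s)g=\sum_k e^{-\lambda_ks}(g,e_k)\,e_k
$$

be the heat semigroup. The following two properties are standard; see [7,8].

**(H1)** For $s>0$, $S(s)$ has a symmetric continuous kernel with $0<G(s,x,\xi)\le(4\pi s)^{-n/2}e^{-|x-\xi|^2/4s}$. Strict positivity is used only in Theorem 3.

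**(H2)** For $g\in L^2(\Omega)$, the function $S(s)g(x)$ is smooth in $\Omega\times(0,\infty)$, continuous in $\bar\Omega\times(0,\infty)$, and zero for $x\in\Gamma$.

From (H1) we get

$$
\|S(s)g\|_\infty\le(4\pi s)^{-n/4}\|g\|_2,\qquad \|S(s)f\|_\infty\le q(s)\|f\|_\infty,\tag{2}
$$

where

$$
q(s)=\int_{|z|<\operatorname{diam}\Omega}(4\pi s)^{-n/2}e^{-|z|^2/4s}\,dz<1 .
$$

The adjoint state with final value $g$ is $\varphi_g(x,t)=S(T-t)g(x)$, for $t<T$. By (H2) and (2), the map $g\mapsto\varphi_g$ is bounded from $L^2(\Omega)$ to $C_0(\Omega\times[T_0,T_1])$.

**Definition 1.** The final state of a control $u\in M(\Omega\times[T_0,T_1])$ is the element $y_u(T)\in L^2(\Omega)$ such that

$$
(y_u(T),g)=\int\varphi_g\,du\qquad\forall g\in L^2(\Omega).\tag{3}
$$

This is Duhamel's formula. It agrees with [1], where the state is obtained as the limit of the states of mollified controls: (3) holds for those controls and passes to the weak\* limit.

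The proof of the main theorem rests on three lemmas. The first one finds the optimal controls and locates their support.

**Lemma 1.** *Let $D$ be a relatively closed subset of $\Omega\times[T_0,T_1]$ such that the final states of the controls in $M(D)$ are dense in $L^2(\Omega)$. Then $M(D)$ contains admissible controls of least norm, and they all have the same final state $\bar y$. Put $\varphi=\varphi_{y_d-\bar y}$ and $N=\sup_D|\varphi|$. Then $N>0$, and all these controls are supported in the compact set*

$$
K=\{(x,t)\in D:\ |\varphi(x,t)|=N\}.
$$

**Proof.** The set $R=\{y_u(T):u\in M(D),\ \|u\|\le1\}$ is bounded and convex. It is weakly compact by (3) and the Banach–Alaoglu theorem. The function $d(r)=\operatorname{dist}(y_d,rR)$ is continuous, $d(0)>\varepsilon$, and $d(r)\to0$ as $r\to\infty$ by density. Let $m>0$ be the first $r$ with $d(r)=\varepsilon$, and let $\bar y$ be the projection of $y_d$ onto $mR$.

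No admissible control has norm less than $m$, and $\bar y$ is the only point of $mR$ within distance $\varepsilon$ of $y_d$. Hence the least norm is $m$, it is attained, and every minimizer $\bar u$ has final state $\bar y$.

Put $g=y_d-\bar y$. Since $g\ne0$, density and (3) give $N>0$. Then $K$ is compact because $\varphi\in C_0(D)$. The projection satisfies $(y,g)\le(\bar y,g)$ for all $y\in mR$. Taking for $y$ the final states of $\pm m\delta_{(x,t)}$, with $(x,t)\in D$, we get

$$
mN\le(\bar y,g)=\int\varphi\,d\bar u\le\int|\varphi|\,d|\bar u|\le mN .
$$

Thus $\int(N-|\varphi|)\,d|\bar u|=0$, and $\bar u$ is supported in $K$. $\square$

The second lemma is the source of the sparsity.

**Lemma 2.** *If $g\in L^2(\Omega)$, $\tau>0$ and $c\ne0$, then $E=\{x\in\Omega:S(\tau)g(x)=c\}$ has Lebesgue measure zero.*

**Proof.** The gradient of a smooth function vanishes almost everywhere on each of its level sets, because the part of the level set where the gradient is nonzero is a hypersurface. By induction, all derivatives of positive order of $f=S(\tau)g$ vanish almost everywhere on $E$. Consider

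$$
F(s)=\int_E S(s)g\,dx=\sum_k e^{-\lambda_ks}(g,e_k)(\chi_E,e_k).
$$

The coefficients are absolutely summable, so $F$ is analytic in $(0,\infty)$ and tends to zero at infinity. Moreover, $F^{(j)}(\tau)=\int_E\Delta^jf\,dx=0$ for every $j\ge1$. Therefore $F$ is constant, hence zero, and $c\,|E|=F(\tau)=0$. $\square$

The third lemma is backward uniqueness for measures.

**Lemma 3.** *Let $\mu\in M(\Omega)$ and $\tau>0$. If $\int S(\tau)g\,d\mu=0$ for every $g\in L^2(\Omega)$, then $\mu=0$.*

**Proof.** Taking $g=e_k$ gives $\int e_k\,d\mu=0$. Let $f\in C_c^\infty(\Omega)$ and $s>0$. The series defining $S(s)f$ converges uniformly by (2), so $\int S(s)f\,d\mu=0$. Since $S(s)f-f=\int_0^sS(\sigma)\Delta f\,d\sigma$, we have $\|S(s)f-f\|_\infty\le s\|\Delta f\|_\infty$. Letting $s\to0$ gives $\int f\,d\mu=0$. $\square$

**Theorem 1** (Casas–Zuazua). *Let $Q_0=\Omega\times[T_0,T_1]$. Then (P) has a unique solution $\bar u$. Moreover, $\bar u=\bar u_\Omega\otimes\delta_{T_1}$, where $\bar u_\Omega\in M(\Omega)$ is supported in a compact subset of $\Omega$ of Lebesgue measure zero.*

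**Proof.** The control $e^{\lambda_k(T-T_1)}e_k\,dx\otimes\delta_{T_1}$ has final state $e_k$. Hence Lemma 1 applies with $D=Q_0$, and solutions exist. For $t<T_1$, (2) gives

$$
\|\varphi(t)\|_\infty=\|S(T_1-t)\varphi(T_1)\|_\infty\le q(T_1-t)\,N<N .
$$

Thus $K=E\times\{T_1\}$, where $E=\{x\in\Omega:\varphi(x,T_1)=\pm N\}$ is compact. It is null by Lemma 2. The difference of two solutions has the form $\mu\otimes\delta_{T_1}$ and has final state zero, so $\mu=0$ by Lemma 3. $\square$

**Remark 1.** Lemma 2 uses only interior smoothness and the eigenfunction expansion. Its proof applies unchanged to $\operatorname{div}(A(x)\nabla\,\cdot\,)$ with $A$ smooth, symmetric, bounded and uniformly elliptic, although solutions then need not be analytic in space.

## 3. Controls supported in a subdomain

Now $\omega$ is any non-empty open subset of $\Omega$. To control from $\omega$ we need unique continuation, so in this section we do use analyticity in space. We recall its proof by the classical addition of a variable; compare [9].

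**Lemma 4.** *Every $\varphi_g$ is real analytic in $\Omega\times(-\infty,T)$. The final states of the controls $\delta_x\otimes\delta_{T_1}$, $x\in\omega$, span a dense subspace of $L^2(\Omega)$.*

**Proof.** The series $\sum_k(g,e_k)e^{-\lambda_ks}\cosh(\sqrt{\lambda_k}\,z)\,e_k(x)$ converges locally in $L^2$ for $x\in\Omega$, $z\in\mathbb R$ and $\operatorname{Re}s>0$. Its terms are harmonic in $(x,z,\operatorname{Re}s,\operatorname{Im}s)$. The convergence is therefore locally uniform, and the sum is harmonic, hence analytic. For $z=0$ and $s=T-t$ it equals $\varphi_g$.

If $g$ is orthogonal to the indicated final states, then $\varphi_g(T_1)$ vanishes in $\omega$, hence in $\Omega$. Its eigenfunction expansion gives $g=0$. $\square$

In particular, for every $\omega$ some finite combination of Dirac masses in $\omega\times\{T_1\}$ is admissible.

**Lemma 5.** *Let $t^*\in[T_0,T_1]$ and $v=v'+\nu\otimes\delta_{t^*}\in M(Q_0)$, where $v'$ is concentrated on $\{t<t^*\}$. If $y_v(T)=0$, then $\nu=-w\,d\xi$, where*

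$$
w(\xi)=\int G(t^*-t,x,\xi)\,dv'(x,t),\qquad w\in L^1(\Omega).
$$

*In particular, $\nu=0$ if it is concentrated on a set of Lebesgue measure zero.*

**Proof.** By (H1) and Fubini's theorem, $w\in L^1(\Omega)$. Since $\varphi_g(t)=S(t^*-t)\varphi_g(t^*)$ for $t<t^*$, (3) becomes $\int\varphi_g(t^*)\,d(\nu+w\,d\xi)=0$ for all $g$. Apply Lemma 3. $\square$

**Theorem 2.** *For every non-empty open set $\omega\subset\Omega$ the following hold.*

1. *Among the admissible controls of the form $\mu\otimes\delta_{T_1}$, with $\mu\in M(\Omega\cap\bar\omega)$, exactly one has least norm. The corresponding $\mu$ has compact support of Lebesgue measure zero.*
2. *Problem (P) has solutions. All of them are supported in $E\times[T_0,T_1]$, for one compact set $E\subset\Omega$ of Lebesgue measure zero.*
3. *If a solution of (P) is concentrated at $T_1$, it is the only solution.*
4. *If $n=1$ and $\omega$ has finitely many components, then (P) has a unique solution, which is a finite combination of Dirac masses.*

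**Proof.** (1) By Lemma 4, Lemma 1 applies with $D=(\Omega\cap\bar\omega)\times\{T_1\}$. Conclude with Lemmas 2 and 3, as in Theorem 1.

(2) Apply Lemma 1 with $D=Q_0$, and let $E$ be the projection of $K$ onto $\Omega$. The points of $K$ with $t=T_0$ or $t=T_1$ have a null projection by Lemma 2.

At any other point $(x,t)\in K$, the function $\varphi(x,\cdot)$ has a local extremum with value $c=\pm N$. This function is analytic and tends to zero at $-\infty$ by (2). Hence $\varphi(x,\cdot)-c$ has a zero of finite order $j\ge2$ at $t$, and $(x,t)$ belongs to

$$
Z=\{\psi=\psi_t=0,\ \psi_{tt}\ne0\},\qquad\text{where }\psi=\partial_t^{\,j-2}(\varphi-c).
$$

There are countably many such functions $\psi$, and each is an analytic solution of $\psi_t+\Delta\psi=0$. It suffices to show that each $Z$ has, locally, a null projection.

Near a point of $Z$, the set $\{\psi_t=0\}$ is an analytic graph $t=\theta(x)$ over a ball $B$, and $\psi_{tt}\neq0$ on it. The zero set of a nonzero analytic function on $B$ is null [6], so we need only exclude that $\psi(x,\theta(x))\equiv0$. In that case the chain rule would give, on the graph,

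$$
\nabla\psi=0,\qquad \nabla\psi_t=-\psi_{tt}\nabla\theta,\qquad \Delta\psi=-\nabla\psi_t\cdot\nabla\theta=\psi_{tt}|\nabla\theta|^2 .
$$

As $\Delta\psi=-\psi_t=0$ there, $\theta$ would be constant. Then $\psi_t=0$ on $B\times\{\theta\}$, so $\psi_{tt}=-\Delta\psi_t=0$ on this set, a contradiction.

(3) Let $\bar u$ be a solution concentrated at $T_1$, and let $u$ be any solution. By (2) of this theorem and Lemma 5 applied to $u-\bar u$, their restrictions to $\{t=T_1\}$ coincide. Since $\|u\|=\|\bar u\|$, the measure $u$ has no mass elsewhere.

(4) Suppose that $(x,t)\in K$ with $x\in\omega$ and $t<T_1$. The strong maximum principle [10, Section 2.3] then makes $\varphi(T_1)$ equal to $\pm N$ on the component of $\omega$ containing $x$, contrary to Lemma 2. Hence $K$ lies in $\Omega\times\{T_1\}$ and in finitely many lines $\{x\}\times(-\infty,T)$ with $x\in\Omega\cap\partial\omega$. On each of these sets, $\varphi^2-N^2$ is a nonzero analytic function of one variable. Since $K$ is compact, it is finite.

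If the difference of two solutions were nonzero, Lemma 5 would give a contradiction at the last time in its support. $\square$

If $\omega$ is dense in $\Omega$, then $Q_0=\Omega\times[T_0,T_1]$ and Theorem 1 applies. Our last result shows that Theorem 1 extends to no other $\omega$.

**Theorem 3.** *Suppose that $\Omega\setminus\bar\omega\ne\emptyset$. Take $x_0\in\omega$ and $y_d=G(T-T_0,x_0,\cdot)$. Then, for all sufficiently small $\varepsilon>0$, no solution of (P) is concentrated at $T_1$.*

**Proof.** The control $u_0=\delta_{x_0}\otimes\delta_{T_0}$ has final state $y_d$, so every solution has norm at most one. Suppose that there are solutions $\mu_j\otimes\delta_{T_1}$ for a sequence $\varepsilon_j\to0$. A subsequence of $\{\mu_j\}$ converges weakly\* to some $\mu\in M(\Omega\cap\bar\omega)$. By (3), $\mu\otimes\delta_{T_1}$ has final state $y_d$. Lemma 5, applied to $\mu\otimes\delta_{T_1}-u_0$, gives

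$$
\mu=G(T_1-T_0,x_0,\xi)\,d\xi .
$$

This measure gives positive mass to the open set $\Omega\setminus\bar\omega$, which is impossible. $\square$
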